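# What a Worst-Case Learner Is Worth in Competitive Game Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosin and Belew showed that self-play finds a perfect strategy in time polynomial in $\lg|\mathcal H|$, $\lg|\mathcal X|$ and the specification number $k$, provided that the strategy learner makes suitably random choices. They asked whether an algorithm of any kind could do the same with *worst-case* learners, consistently with complexity theory. We show that the obstacle is average-case complexity. Our main result (Theorem 4) is that three statements about polynomial-size circuits are equivalent: all games can be solved on average with worst-case learners; all games can be solved on average with no learners; and all NP optimization problems are easy on average. The answer to their question is therefore no if any NP optimization problem is hard on average, even for transitive games with $k=1$. The same hypothesis rules out computing equilibria from best responses, and it separates the theories $S^1_2$ and $T^1_2$ of bounded arithmetic. No relativizing argument can use an infinite polynomial hierarchy in its place. We construct an oracle under which the hierarchy is infinite, yet worst-case learners suffice to solve every game in polynomial time.

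## 1 Introduction

A self-play system has an inner learner, which finds a strategy that beats given opponents, and an outer loop, which chooses the opponents. The hope behind this design is that a good outer loop can turn any competent learner into a perfect player.

Rosin and Belew [1] proved that this hope is justified when the learner samples roughly uniformly from the strategies that win. They also observed that a learner which always makes the smallest possible improvement can cause an exponential delay. That lower bound applies only to outer loops that never construct a strategy themselves. A real outer loop knows the rules of the game, and it can inspect, edit and combine strategies. Rosin and Belew argued that even such an algorithm cannot run in time independent of $k$ unless the polynomial hierarchy collapses. Their first open question was what happens when the time may depend polynomially on $k$.

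A negative answer must rest on some hypothesis, since the problem is easy if P = NP. We identify a hypothesis that is both necessary and sufficient for the average-case form of the problem. An outer loop that copes with every learner on every game can be made to solve those games with no learner at all. The proof builds a game in which the learner counts in binary, and in which skipping ahead requires improving a solution to a fresh optimization problem.

Section 2 describes the model, its connection to optimization, and earlier work. Section 3 defines average-case performance and proves the easy direction of the equivalence. Section 4 presents two simple hard games and explains why they are insufficient. Section 5 gives the counter game, the main theorem and three applications. Section 6 constructs the oracle, and Section 7 lists some remaining problems.

## 2 Preliminaries

### 2.1 Games

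A *game* is a Boolean circuit $G$ that names the winner between strategies $h\in\mathcal H=\{0,1\}^{n_1}$ and $x\in\mathcal X=\{0,1\}^{n_2}$. We write $a\succ b$ when $a$ defeats $b$. A strategy $h$ is *perfect* if it defeats every $x$. Except in Corollary 6, every game is assumed to have a perfect strategy, and to *solve* the game is to find one.

A *teaching set* is a subset of $\mathcal X$ containing an opponent that defeats each imperfect $h$. The least size of such a set is the *specification number*. A game comes with an upper bound $k\ge1$ on this number. The *size* of the game is the length of its description, with $k$ written in unary.

### 2.2 Learners and Solvers

A pair of *learners* for $G$ consists of two functions.

- Given $A\subseteq\mathcal X$, the learner $L_1$ returns a strategy that defeats all of $A$.
- Given $B\subseteq\mathcal H$, the learner $L_2$ returns at most $k$ opponents such that each member of $B$ loses to one of them. If $B$ contains a perfect strategy, it reports failure.

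A *solver* is any algorithm, possibly randomized, that reads the description of $G$ and calls the learners on lists of its own choosing. It works with *worst-case learners* if it succeeds for every such pair.

The learners belong to the given game. A learner that accepted arbitrary games would be an NP oracle, and that case is covered by the following result.

**Fact** ([1], Theorem 4 and Section 6). *A randomized algorithm with an NP oracle solves every game in expected time polynomial in its size.*

### 2.3 Correspondence with Optimization

An *NP optimization problem* assigns to each instance $r\in\{0,1\}^n$ a set $S_r\subseteq\{0,1\}^{\beta}$ of *feasible* strings. Here $\beta$ is polynomial in $n$, membership is decidable in polynomial time, and $0^\beta\in S_r$. The task is to find the lexicographically greatest element, $\max S_r$. Any efficiently computable objective can be put in this form by writing its value at the front of the solution.

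The *score game* of $S_r$ has $\mathcal H=\mathcal X=\{0,1\}^\beta$. An infeasible string scores $0$, and a feasible string scores one more than its binary value. The first player wins when its score is at least that of the second. The only perfect strategy is $\max S_r$. That string alone is a teaching set, so we take $k=1$.

In a score game, $L_1(A)$ can simply return the greatest feasible member of $A\cup\{0^\beta\}$. We call this the *trivial* first-player learner. The work of $L_2$ is to *improve* a feasible string, that is, to find a greater feasible one.

### 2.4 Related Work

When the game is a black box, the limits of worst-case learners are well understood. Hazan and Koren [2] showed that approximately solving an $N\times N$ game with best-response oracles takes time $\tilde\Theta(\sqrt N)$. Attias, Hanneke and Ramaswami [3] give exponential lower bounds for online learning with a consistency oracle. These bounds hide the game or concept class from the algorithm. When the rules are visible, hardness can be obtained from one-way functions (Example 2), or from hard local search problems along the lines of [2]. Neither is known to follow from the average-case hardness of NP.

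Solvers for score games are the Student–Teacher computations of Krajíček, Pudlák and Takeuti [4]; see [5] for a recent account. Krajíček, Pudlák and Sgall [6] showed that additional rounds add power while their number is sublinear, unless NP has polynomial-size circuits. Their method needs an instance longer than the number of rounds, and it leaves the case of polynomially many rounds open. That is the case we treat.

Several of our tools are borrowed. Section 5 uses the designs and table-lookup argument of Nisan and Wigderson [7], which Krajíček [8] applied to Student–Teacher computations with constantly many rounds. Lemma 3 is a boosting argument in the style of Impagliazzo's hard-core lemma [9]. The oracle of Section 6 reveals more to longer queries, an idea from the relativized worlds of Impagliazzo [10] and of Hirahara and Nanashima [11].

## 3 Average-Case Performance

A *family of games* is a polynomial-time map from strings $r\in\{0,1\}^n$ to games $G_r$. The parameter $r$ is uniformly random and is shown to the solver. We sometimes define a family or a problem only for lengths $N(n)$, where $N$ is an increasing polynomial. It is then understood to be trivial at other lengths.

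A family is *solvable on average with worst-case learners* if, for every polynomial $p$, there are polynomial-size randomized oracle circuits with the following property. For all large $n$, and for every assignment of learners to the games $G_r$, they output a perfect strategy with probability at least $1-1/p(n)$. The family is *solvable on average without learners* if the circuits need no oracle.

An optimization problem is *easy on average* if, for every polynomial $p$, polynomial-size circuits find $\max S_r$ for all but a $1/p(n)$ fraction of $r$. Otherwise it is *hard on average*.

**Lemma 1** *If every NP optimization problem is easy on average, then every family of games is solvable on average without learners.*

**Proof:** Fix an inverse polynomial $\epsilon$. Cut off the algorithm of the Fact after polynomially many steps, so that it fails with probability at most $\epsilon$. Let $c$ denote its coins and $t$ its number of NP queries.

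Following Krentel [12], let $S_{(r,c)}$ consist of the strings $(a,w_1,\dots,w_t)$, with $a\in\{0,1\}^t$, that satisfy this condition: when the algorithm runs on $G_r$ with coins $c$ and oracle answers $a$, the string $w_i$ is a witness for query $i$ whenever $a_i=1$.

The zero string is feasible, and so is the true answer sequence with suitable witnesses. Any other feasible sequence first departs from the true one by having $0$ in place of $1$. So $\max S_{(r,c)}$ begins with the true answers. A circuit that finds this maximum with error $\epsilon$ lets us simulate the algorithm with total error $2\epsilon$. □

## 4 Two Simple Ladders

To delay a solver, a learner needs a long increasing sequence of feasible strings along which the solver cannot skip ahead. We call the sequence a *ladder* and its members *rungs*.

**Example 1 (Independent Problems)** Write down $m$ instances of a hard search problem, and score a strategy by how many initial instances it solves. This is the kind of ladder used in [4, 6]. The learner reveals one witness per call. However, the game has size at least $m$, so a polynomial-time solver can afford to climb every rung.

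**Example 2 (Signed Numbers)** Put a verification key in the rules, and let the feasible strings be signed $n$-bit numbers. The learner answers a number by signing its successor. To skip ahead, the solver must forge a signature. Angluin and Kharitonov [13] used signatures in a similar way to neutralize membership queries. This ladder is long and has a short description, but it requires one-way functions.

We want a long ladder from an arbitrary hard optimization problem. One difficulty is to describe many instances briefly. A more serious one is that the rules cannot check optimality, so they cannot demand that one instance be solved before the next is opened.

We will instead make each new instance depend on the solutions offered for the earlier ones. Improving an early solution then discards all the work done on later instances.

## 5 The Counter Game

### 5.1 Construction

Fix an optimization problem $S$ and a polynomial $p$. Put $\epsilon=1/p(n)$, $m=np(n)$ and $\ell=mn$.

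A *block* is an $\ell$-bit string $u=(r_1,\dots,r_m)$, read as $m$ instances. Its feasible set is $S_u=S_{r_1}\times\dots\times S_{r_m}$, ordered lexicographically.

Let $\pi$ be the least prime that is at least $\ell$. The random parameter of the counter game has three independent parts.

1. A depth $D\in\{1,\dots,n\}$, encoded so that each value has probability at least $1/(2n)$. Put $b=3D$.
2. For each $d\le D$, a uniform array of bits $z_d$ indexed by $\{0,\dots,\ell-1\}\times\mathbb F_\pi$.
3. For each $d\le D$, a uniform $\mathbb F_2$-linear map $g_d$ from strings of length $(d-1)m\beta$ to $\{0,1\}^b$.

We supply enough bits for $D=n$ and ignore any excess. The parameter then has a fixed polynomial length.

A *slot* is a pair $(d,j)$ with $d\le D$ and $j\in\{0,1\}^b$. Let $f_j$ be the polynomial over $\mathbb F_\pi$ whose coefficients are the bits of $j$. The block in this slot is

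$$u_{d,j}=\big(z_d[a,f_j(a)]\big)_{0\le a<\ell}.$$

Each block is uniformly distributed. Distinct polynomials $f_j$ agree at fewer than $b$ points, so two slots read fewer than $b$ array positions in common.

A string $(Y_1,\dots,Y_D)$ is feasible if, for every $d$,

$$Y_d\in S_{u_{d,j}},\qquad\text{where } j=g_d(Y_1,\dots,Y_{d-1}).$$

The zero string is feasible, and feasibility is decidable in polynomial time. The *counter game* is the score game of this set. The family depends only on $S$ and $p$.

### 5.2 Improving Decoys

The learner will offer solutions that are not optimal, which we call *decoys*. The next lemma says that a solver for the counter game can improve decoys however they are chosen.

**Lemma 2** *Suppose the counter family is solvable on average with worst-case learners. Then there is a polynomial $R$ such that the following holds for all large $n$. For each $r$, let $\nu_r$ be any distribution on $S_r$. Draw $r$ uniformly and $y$ from $\nu_r$, and suppose that*

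$$\Pr[y\ne\max S_r]\ge\epsilon .$$

*Then some circuit of size at most $R(n)$, given $(r,y)$, improves $y$ with probability at least $1/R(n)$.*

**Proof:** We build a ladder longer than the solver's running time. The solver must skip ahead, and its first skip improves a decoy. We then replace the learner by a table.

Take a solver with error at most $1/(8n)$, and let $q=q(n)$ bound its size. Condition on $D=\lceil\lg q\rceil+5$, which is at most $n$ for large $n$. The conditional error is at most $1/4$. The number of slots, $D2^b$, is polynomial in $n$.

*The ladder.* Give each slot its own independent *decoy function*. This function maps each possible block $(r_1,\dots,r_m)$ to an independent sample from $\nu_{r_1}\times\dots\times\nu_{r_m}$. The *decoy* of a slot is the value of its function on its block $u$. The *optimum* of the slot is $\max S_u$.

For binary words $\sigma$ of length at most $D$, define $Y(\sigma)$ recursively, starting with the empty string for the empty word. If $\sigma$ has length $d-1$, say that it *uses* the slot $(d,g_d(Y(\sigma)))$. Obtain $Y(\sigma0)$ by appending that slot's decoy to $Y(\sigma)$, and $Y(\sigma1)$ by appending its optimum. The rungs are the strings $Y(\sigma)$ with $|\sigma|=D$, listed in lexicographic order of $\sigma$. They are all feasible, and the last is the perfect strategy.

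Call an outcome *good* if no slot's decoy equals its optimum and no two words use the same slot.

- The first condition fails with probability at most $D2^b(1-\epsilon)^m\le D2^be^{-n}$. This is below $1/8$ for large $n$.
- When the first condition holds, the strings $Y(\sigma)$ with $|\sigma|=d-1$ are distinct. They do not depend on $g_d$, so each pair collides under $g_d$ with probability $2^{-b}$. There are at most $4^D$ pairs over all depths, so a collision has probability at most $2^{-D}\le1/32$.

On a good outcome the rungs strictly increase. In that case let $L_1$ be trivial, and let $L_2(B)$ return the lowest rung that outscores all of $B$. It fails exactly when $B$ contains the last rung, so it is a valid learner. On other outcomes use any valid learners.

Each fixing of the decoy functions gives a valid assignment of learners to games. So with probability at least $1/2$, the outcome is good and the solver succeeds.

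*The first skip.* Consider such a run. The *current rung* is the highest one returned by $L_2$ so far, or the first rung if none has been returned. The solver *skips* when it submits, in a call or as its output, a feasible string greater than the current rung.

Before the first skip, each call advances the current rung by at most one. There are at most $q<2^D-1$ calls, and the output is the last rung. Hence a skip occurs.

Let $Y(\sigma)$ be the current rung at the first skip, and let $Y'$ be the submitted string. Let $d$ be the first component in which they differ. They have the same first $d-1$ components, so their $d$th components are feasible for the same slot $e$. Since $Y'_d$ is the greater of the two, the rung does not hold the optimum of $e$. Thus $\sigma_d=0$, and $Y'_d$ improves the decoy of $e$.

Only the word $\sigma_1\cdots\sigma_{d-1}$ uses $e$. Every rung built from the optimum of $e$ therefore comes after $Y(\sigma)$. So the run up to the skip does not need that optimum.

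By averaging, some fixed slot $e$ plays this role with probability at least $1/(2D2^b)$.

*Removing the learner.* Fix the solver's coins, the decoy functions of all other slots, and all parameter bits outside the block of $e$. Choose these values so that the probability does not decrease. What remains random is a uniform block $u$ for $e$, together with its decoy.

As $u$ varies, the block of each other slot takes at most $2^b$ values. Store the decoy and the optimum for each of these values. The table has at most $D2^{2b}$ records.

Now build a circuit whose input is $u$ and its decoy. It computes the rungs in order until it reaches one that needs the optimum of $e$. It runs the solver, answers calls to $L_2$ from the computed rungs, and stops if none is high enough. It outputs the greatest member of $S_u$ that appeared as a component of a submitted string. Whenever $e$ plays the role above, this simulation is exact through the first skip, and the output improves the decoy.

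An improvement of $(y_1,\dots,y_m)$ improves some $y_i$, namely the first one that changes. Choose the most frequent $i$, and fix the other $m-1$ instances and decoys by averaging. The resulting circuit improves $(r,y)$ with probability at least $1/(2mD2^b)$. Its size and the reciprocal of this probability are bounded by a polynomial that does not depend on $\nu$. □

### 5.3 Removing the Learners

Since $R$ does not depend on the decoys, Lemma 2 can be applied repeatedly without the individual circuits growing.

**Lemma 3** *Under the hypothesis of Lemma 2, there are polynomial-size circuits $I$ with the following property. For all but an $\epsilon$ fraction of $r$, the circuit $I(r,\cdot)$ improves every non-optimal member of $S_r$.*

**Proof:** Maintain a list of circuits, initially empty. Let $Z_r$ be the set of non-optimal members of $S_r$ that no listed circuit improves.

Suppose $Z_r$ is nonempty for at least an $\epsilon$ fraction of $r$. Let $\nu_r$ be uniform on $Z_r$, or concentrated on $\max S_r$ if $Z_r$ is empty. Add the circuit given by Lemma 2 to the list. It cannot improve an optimum, so the expected fraction of $Z_r$ that it removes is at least $1/R$. Here the fraction counts as zero when $Z_r$ is empty.

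Let $\Phi$ be the expectation over $r$ of $\sum_{i=1}^{|Z_r|}1/i$. Initially $\Phi\le\beta+1$. Removing a fraction $\alpha$ of $Z_r$ lowers its sum by at least $\alpha$, so each new circuit lowers $\Phi$ by at least $1/R$. The process therefore stops after at most $(\beta+1)R$ circuits.

Let $I(r,y)$ run all of them and return the greatest feasible string among $y$ and their outputs. □

**Theorem 4** *The following are equivalent.*

1. *Every family of score games is solvable on average with worst-case learners.*
2. *Every family of games is solvable on average with worst-case learners.*
3. *Every family of games is solvable on average without learners.*
4. *Every NP optimization problem is easy on average.*

**Proof:** Lemma 1 gives $4\Rightarrow3$, and $3\Rightarrow2\Rightarrow1$ is immediate.

Assume 1, and fix $S$ and $\epsilon=1/p(n)$. The counter games are score games, so Lemma 3 supplies $I$. Statement 1 also supplies a solver with error $\epsilon$ for the score games of $S$ itself.

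Run this solver with the trivial $L_1$, and answer $L_2(B)$ as follows. If $B$ has no feasible member, return $0^\beta$. Otherwise let $y$ be its greatest feasible member. Return $I(r,y)$ if this exceeds $y$, and report failure if it does not.

These are valid learners for all but an $\epsilon$ fraction of $r$. Comparing with an assignment that uses valid learners on the remaining $r$ as well, we see that the solver outputs $\max S_r$ with probability at least $1-2\epsilon$. Fixing its coins gives an ordinary polynomial-size circuit. Since $p$ was arbitrary, 4 follows. □

The theorem concerns all families at once. A worst-case learner can still be useful for a particular family, as in Example 1.

### 5.4 Applications

#### 5.4.1 The Question of Rosin and Belew

**Corollary 5** *Suppose a randomized polynomial-time solver, using worst-case learners, solves every score game with probability at least $1/2$. Then every NP optimization problem is easy on average.*

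**Proof:** One call to $L_2$ tests whether a strategy is perfect. Repetition therefore makes the error exponentially small, and statement 1 of Theorem 4 holds. □

Finding an NP witness is a special case of optimization. Impagliazzo and Levin [14] reduce NP search under any polynomial-time samplable distribution to NP search under the uniform distribution. Such a solver would thus give polynomial-size heuristics, with any inverse polynomial error, for every NP problem under every samplable distribution.

#### 5.4.2 Games Without Perfect Strategies

For a general win/lose game, replace the learners by *best-response oracles*. Each takes a mixed strategy, given as a list, and returns an optimal pure reply with ties broken arbitrarily. The goal is a pair of mixed strategies, each guaranteeing the value of the game to within a prescribed inverse polynomial.

**Corollary 6** *This goal can be met on average for every family, with worst-case best-response oracles, if and only if every NP optimization problem is easy on average. In that case it can be met without the oracles.*

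**Proof:** Fortnow, Impagliazzo, Kabanets and Umans [15] find such strategies in expected polynomial time with an NP oracle. If optimization is easy on average, the proof of Lemma 1 removes that oracle.

Conversely, consider a score game. A learner called on the support of a mixture returns a strategy that always beats it, and this is a best response. If $L_2$ fails instead, the highest-scoring member of the support is perfect and we are done. So learners can stand in for the oracles.

The game has value $1$. A first-player mixture guaranteeing $1/2$ against the opponent $\max S_r$ must contain the perfect strategy, which is then its highest-scoring member. Hence statement 1 of Theorem 4 holds. □

#### 5.4.3 Bounded Arithmetic

We use the following witnessing theorem [16]. Suppose $S^1_2$ proves $\forall r\,\exists y\,\forall y'\,\varphi$, where $y$ and $y'$ are bounded and $\varphi$ is a polynomial-time predicate. Then a polynomial-time algorithm finds a suitable $y$, provided that it receives a counterexample $y'$ to each wrong proposal.

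**Corollary 7** *If some NP optimization problem is hard on average, then $S^1_2\neq T^1_2$.*

**Proof:** Define $S_r$ so that it contains zero explicitly. Induction on the $\Sigma^b_1$ formula "some member of $S_r$ is at least $t$" proves in $T^1_2$ that $\max S_r$ exists.

If the theories coincide, the witnessing theorem gives an algorithm that finds the maximum from counterexamples. Any string refutes an infeasible proposal, and $L_2$ refutes a feasible non-optimal one. So statement 1 of Theorem 4 holds, and therefore statement 4 does. □

## 6 Worst-Case Complexity

One might hope to derive a collapse of the polynomial hierarchy from a general solver, as [1] does when $k$ is unrestricted. No relativizing proof can do this.

**Theorem 8** *There is an oracle $O$ relative to which the polynomial hierarchy is infinite and a deterministic polynomial-time solver solves every game with worst-case learners.*

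Both the games and the solver may query $O$. We choose $O$ at random and show that each property holds with probability $1$. The oracle will run the covering algorithm of [1] on the solver's behalf, while avoiding a small random set of hidden entries. The learners serve only to expose the hidden entries that matter.

### 6.1 The Oracle

The oracle answers a query $0w$ with a bit $F(w)$. We call $w$ an *entry*. The function $F$ is specified in Section 6.3.

Put $s_1=8$ and $s_{i+1}=s_i^{10}$. Let $W_0$ be the set of all entries. For each *level* $i\ge1$, write $s=s_i$ and $M=3s^3$, and make the following choices independently of each other and of $F$.

- Form $W_i$ by keeping each member of $W_{i-1}$ with probability $s^{-8}$.
- Choose $M$ uniformly random linear orders on the strings of length at most $s$.

Fix a game of size at most $s$. A *transcript* is a finite, possibly empty, sequence of alternating steps $P_1,Q_1,P_2,Q_2,\dots$.

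- The step $P_t$ is an $M$-tuple of first-player strategies. It claims that each of them defeats every opponent in $Q_1,\dots,Q_{t-1}$.
- The step $Q_t$ is a $k$-tuple of opponents, with one of them assigned to each member of $P_t$. It claims that each assigned opponent wins.

A transcript is *valid* if its claims are true. Its *footprint* is the set of entries queried directly in the claimed plays. No first-player strategy can occur in two steps of a valid transcript, so there are finitely many valid transcripts.

Rank the $P$-steps lexicographically, preferring in coordinate $j$ the strategy that comes earlier in the $j$th random order. Rank the $Q$-steps in any fixed way. Compare transcripts at their first differing step, and prefer a proper extension to its prefix.

For a set $V$ of entries, let $\tau(V)$ be the best valid transcript whose footprint avoids $V$. It is obtained by taking the best available step until none remains.

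The *level-$i$ helper* occupies the oracle strings of length $s_{i+1}$ that begin with $1$. A query to it names a game of size at most $s_i$, a table of values for a set $K$ of entries, and a bit position. The answer is that bit of an encoding of $\tau(W_i\setminus K)$, computed with direct queries to $K$ answered from the table. All remaining oracle bits are $0$.

A game of size at most $s_i$ can reach only helpers of lower levels, so the definition is not circular. Also, a play can be discarded as soon as it queries $W_i\setminus K$. By induction on $i$, we obtain:

$(*)$ The helpers of levels at most $i$ are determined by the random orders, the sets $W_1,\dots,W_i$, and the values of $F$ outside $W_i$.

### 6.2 Solving Every Game

Fix $F$ and all choices below level $i$. This determines the outcome and the queries of every play in every game of size at most $s=s_i$. Only entries of length less than $s$ matter.

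**Lemma 9** *With probability at least $1-2^{-s}$ over the level-$i$ orders, the following holds for every such game and every $V$ with $|V|<3s$. The transcript $\tau(V)$ has at most $s+1$ steps of each kind, and its footprint has size at most $4s^7$.*

**Proof:** This is the sampling argument of [1]. Let $U(A)$ be the set of strategies that defeat all of $A$ in plays that avoid $V$.

Fix the game, the set $V$, a set $A$ of at most $s^2$ opponents, and a $k$-tuple $Q$. Suppose $|U(A\cup Q)|>|U(A)|/2$. The first members of $U(A)$ in the $M$ orders are independent uniform samples, so they all miss $U(A\cup Q)$ with probability less than $2^{-M}$.

The number of choices of the game, $V$, $A$ and $Q$ is at most

$$2^{s+1}\cdot2^{3s^2}\cdot2^{s^2(s+1)}\cdot2^{s^2}\le2^{2s^3}.$$

So with probability at least $1-2^{-s}$, no such miss occurs for any choice.

In $\tau(V)$, the step $P_t$ consists of exactly these first members, with $A$ the set of earlier opponents. The step $Q_t$ defeats all of them. Each of $Q_1,\dots,Q_{s+1}$ therefore at least halves $U(A)$. Since $|\mathcal H|\le2^s$, there is no step $P_{s+2}$.

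The transcript claims at most $(s+1)M(s^2+1)\le4s^6$ plays, and each queries at most $s$ entries. □

**Lemma 10** *Fix orders satisfying Lemma 9. With probability at least $1-2^{-s}$ over $W_i$, the following holds for every game of size at most $s$. Suppose that $W_i\supseteq V_0\supseteq\dots\supseteq V_t$ and that the transcripts $\tau(V_0),\dots,\tau(V_t)$ are distinct. Then $t<3s$, and each of these transcripts satisfies the bounds of Lemma 9.*

**Proof:** Call $w_1,\dots,w_a$ a *descent* if each $w_j$ lies in the footprint of $\tau(\{w_1,\dots,w_{j-1}\})$. The members of a descent are distinct, and the notion does not depend on $W_i$.

By Lemma 9, a game has at most $(4s^7)^{3s}$ descents of length $3s$. The probability that some game has such a descent inside $W_i$ is at most

$$2^{s+1}(4s^7\cdot s^{-8})^{3s}\le2^{-s}.$$

Assume there is none. We build a descent $C$, starting from the empty one, in stages $j=t,t-1,\dots,0$. In stage $j$, while the footprint of $\tau(C)$ meets $V_j$, append an entry of the intersection to $C$. The descent stays inside $W_i$, so always $|C|<3s$.

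At the end of stage $j$ we have $C\subseteq V_j$, so $\tau(C)$ is at least as good as $\tau(V_j)$. It also avoids $V_j$, so the two are equal. Lemma 9 therefore applies to $\tau(V_j)$.

Since the transcripts are distinct, every stage after the first appends an entry. Hence $t\le|C|<3s$. □

By the Borel–Cantelli lemma, with probability $1$ both lemmas hold at all levels from some $i_0$ on. Given a game, the solver takes the least $i\ge i_0$ for which $s_i$ is at least the size of the game. It starts with $K$ empty and repeats three operations.

1. It sends the true values of $F$ on $K$ to the helper and reads $\tau(W_i\setminus K)$.
2. It extends this transcript by one valid step. For a $P$-step, it calls $L_1$ on the opponents listed so far and repeats the answer $M$ times. For a $Q$-step, it calls $L_2$ on the last tuple and plays the games to find an assignment. If $L_2$ fails, it tests the members of the tuple one at a time and outputs a perfect one.
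3. It adds the footprint of the new step to $K$.

After operation 3, the extended transcript avoids $W_i\setminus K$. The next transcript read is therefore strictly better than the last. By Lemma 10 the solver halts within $3s$ iterations, whatever the learners return.

Each iteration adds at most $3s^4$ entries to $K$. Helper queries thus need $O(s^6)$ bits, which fit in length $s^{10}$ if $i_0$ is large enough. Since $s$ is polynomial in the size of the game, the solver runs in polynomial time.

### 6.3 The Hierarchy Is Infinite

Let $E$ be a uniformly random oracle. For each $n\ge1$ and $y\in\{0,1\}^n$, arrange the entries $yab$ with $a,b\in\{0,1\}^{8n}$ as an $N\times N$ array, where $N=2^{8n}$. Put a single $1$ at a uniform position in each row. If $E(y)=0$, erase the $1$ in a uniformly chosen row. All other values of $F$ are $0$.

Then $E(y)=1$ exactly when $\forall a\,\exists b\;F(yab)=1$. Hence $\mathrm{PH}^E\subseteq\mathrm{PH}^O$.

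We use the average-case depth hierarchy theorem [17] in the following form. For each $d$ there is a fixed polynomial-hierarchy machine defining a unary language $\Lambda_d^E$. Whether $1^n\in\Lambda_d^E$ depends only on the length-$n$ bits of $E$. Circuits of depth $d+2$ and size $2^{\mathrm{poly}(n)}$ in those bits decide this with error at least $1/3$, for all large $n$.

Fix a $\Sigma_d$ oracle machine with polynomial running time. On input $1^n$, it is a circuit of this depth and size in the bits of $O$. Let $i$ be the highest helper level that it can reach, so that $s_i$ is polynomial in $n$. Each entry lies in $W_i$ independently, with probability

$$\delta=\prod_{j\le i}s_j^{-8}\ge s_i^{-9}.$$

In particular $\delta N\ge2^{7n}$ for large $n$.

Consider a second way to fill the arrays with $|y|=n$. Place the ones as before. Then choose uniformly one of the ones that lie in $W_i$, and replace it by $E(y)$. With probability $1-o(1)$, every array has such a one. Any other array is filled as before.

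The two experiments are close. For an array with $E(y)=1$ they are identical. For $E(y)=0$, fix $W_1,\dots,W_i$ and consider a possible outcome. Suppose its empty row has $Z$ positions in $W_i$, and $Z'$ of its remaining ones lie in $W_i$. Its probability in the first experiment is $N^{-(N-1)}/N$. In the second it is at least

$$N^{-(N-1)}\cdot\frac ZN\cdot\frac1{Z'+1}.$$

The ratio is therefore at least $Z/(Z'+1)$.

In the first experiment, with the sets $W_j$ random, $Z$ and $Z'$ are binomial with parameters $(N,\delta)$ and $(N-1,\delta)$. By Chebyshev's inequality, both $Z$ and $Z'+1$ lie within a factor $1\pm2^{-2n}$ of $\delta N$, except with probability $O(2^{-3n})$. So the total variation distance is $O(2^{-2n})$ for one array, and $O(2^{-n})$ for all $2^n$ arrays together.

In the second experiment, fix every random choice except the length-$n$ bits of $E$. Provided each array has a one in $W_i$, those bits affect $F$ only inside $W_i$. By $(*)$, every helper bit that the machine can reach is then constant. Each bit of $F$ is either constant or a single bit of $E$. The machine has become a circuit of depth $d+2$ in the bits of $E$, so it errs with probability at least $1/3$.

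In the original experiment, the machine therefore errs with probability at least $1/4$ for large $n$. The same argument applies after conditioning on finitely many of the underlying independent choices, since for large $n$ these do not concern the length-$n$ arrays. By Lévy's zero–one law, the probability that the machine decides $\Lambda_d^E$ at all lengths is $0$.

There are countably many machines and depths. So with probability $1$, for every $d$ the language $\Lambda^E_d$ lies in $\mathrm{PH}^O$ but not in $\Sigma_d^O$. Together with Section 6.2, this proves Theorem 8. □

## 7 Open Questions and Future Directions

Theorem 4 characterizes solvability on average. For solvability on every game, Corollary 5 gives only a necessary condition. Is there a standard complexity assumption that is equivalent to it?

Our reduction is nonuniform, because its tables contain optimal solutions. It would be interesting to know which uniform algorithms follow from a uniform solver.

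The learner in Lemma 2 is adversarial, while the learner in the positive theorem of [1] is nearly uniform. Practical learners are neither. If optimization is hard on average, any general guarantee for them must use some property beyond their ability to win. Can such a property be proved for gradient-based training?

## 8 Conclusion

Unless all of NP optimization is easy on average, no outer loop turns arbitrary competent learners into perfect players in polynomial time. This remains true when the loop knows the rules, the game is transitive, and a single opponent exposes every flaw. If optimization is easy on average, then games can be solved on average without learners. So the guarantee of Rosin and Belew depends essentially on how the learner chooses among winning strategies.
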